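\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{prob}{Problem Statement}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rk}{\mathrm{k}}
\newcommand{\xc}{x_\mathrm{c}}
\newcommand{\Ks}{K_\mathrm{s}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ltwo}{$\mathcal{L}_2$}

\begin{document}

\title{Output-Feedback Realization of Differential LPV Controllers with State-Dependent Storage under Measured Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tracking controller for a \emph{Nonlinear} (NL) plant can be obtained by designing a \emph{Linear Parameter-Varying} (LPV) controller for its differential form and integrating the result. For output feedback, the existing integration step preserves the \ltwo-gain under the assumption that the storage function is a constant quadratic form. We remove this assumption for plants with additive disturbances whose state nonlinearity depends on measured signals, under boundedness and Lipschitz conditions on the differential data. Every uniformly exponentially stabilizing differential controller scheduled on these signals has a realization with the same gain bound relative to every reference trajectory. No storage function or geodesic enters the construction. The result is global if the differential design is global, and otherwise requires a margin between the reference and the boundary of the design region. The exact realization is infinite dimensional. For perturbations of size at most $R$ and large $N$, a realization of order proportional to $N$ loses only $O(R/N)$ in gain. For global designs, we also show that no uniformly linearizable finite-order controller beats the differential optimum. An example has finite gain although no constant storage function exists.
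\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onvex} synthesis and frequency-domain shaping make the \emph{Linear Parameter-Varying} (LPV) framework attractive for the control of \emph{Nonlinear} (NL) systems. A design based on an LPV embedding of the plant itself, however, certifies stability of one equilibrium only, and it can fail once a reference or a persistent disturbance is applied \cite{Scorletti2015,Koelewijn2020}. This has led to designs for the \emph{differential form} of the plant, i.e., for its linearizations along all trajectories.

A controller for the differential form relates variations of signals, so it must be \emph{realized} before it can be used. Koelewijn, T\'oth, Nijmeijer and Weiland \cite{Koelewijn2021} gave a realization for dynamic output feedback, in which the controller matrices are averaged over the straight segment from the reference to the plant state. Their main result \cite[Thm.~8]{Koelewijn2021} transfers the differential \ltwo-gain to the NL closed loop. It needs a quadratic storage function with a \emph{constant} matrix \cite[Assumption~1]{Koelewijn2021}, and state- or parameter-dependent storage functions are left there for future research. Constant storage matrices are also used in the discrete-time version \cite{Koelewijn2021DT} and in the later velocity-based approach for equilibria \cite{Koelewijn2023}. This excludes LPV designs that exploit bounded parameter rates \cite{Wu1996,Apkarian1998}.

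For state feedback, state-dependent storage functions are handled by robust and virtual control contraction metrics \cite{Manchester2018,Wang2020}. There, the differential law is integrated along a geodesic that ends at the plant state, which must therefore be known. Replacing the state by an estimate preserves stability under suitable conditions \cite{Manchester2014}, but this argument does not preserve the gain. Information-state methods \cite{James1995} do treat output-feedback performance, at the price of infinite-dimensional dynamic programming in place of a differential design.

We show that output-feedback realization needs no assumption on the form of the storage function. As in \cite{Koelewijn2021}, the disturbances are additive and the coordinates that determine the scheduling are measured. We also assume that the differential data are bounded and Lipschitz. The contributions are:
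(i) an infinite-dimensional realization that keeps exponential stability, the \ltwo-gain and other convex performance bounds of the differential design, subject to a margin condition if the design is regional (Theorems~\ref{thm:real} and~\ref{thm:main});
(ii) finite-order realizations that approach this gain on any bounded set of perturbations (Theorems~\ref{thm:chain} and~\ref{thm:finite});
(iii) for global designs, a converse within the class of uniformly linearizable finite-order controllers (Theorem~\ref{thm:converse}).

Our gain bounds compare the closed-loop response with the reference trajectory, uniformly over the references. This is the universal gain of \cite{Manchester2018}. In \cite[Thm.~8]{Koelewijn2021} the bound is written for two arbitrary closed-loop trajectories, while its proof compares with the reference. We show that the two-trajectory reading fails for the controller of \cite{Koelewijn2021}, and that for some plants in our class it fails for every controller.

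Several ingredients are known. Propagating a path of virtual trajectories is discussed as an open-loop method in \cite[Sec.~6.3]{Manchester2013}, and a dynamic state-feedback realization with a path as its state is given in \cite{Wang2019}. The picture of a chain of locally stabilized links appears in \cite{Manchester2014}, and the integration of differential bounds over a family of trajectories is standard \cite{Verhoek2023}. We also use the output-injection observer of \cite{Krener1983} and feedback from its innovation, as in nonlinear Youla parameterizations \cite{Barbara2023}. The new step is to drive each virtual trajectory by a fixed fraction of this innovation. It then represents an exact plant trajectory under the same fraction of the unknown disturbance, so that state estimation causes no additional loss.

Section~\ref{sec:prelim} introduces the plants and the differential performance notion, and Section~\ref{sec:problem} formulates the realization problem. Section~\ref{sec:main} solves it. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}. The longer proofs are collected in the appendices.

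\subsubsection*{Notation}
We write $\R_+=[0,\infty)$, $\col(\cdot)$ for stacked vectors, and $|\cdot|$ for the Euclidean norm, the induced matrix norm, or the stated norm of a controller state. The Jacobian of $f$ is $f'$. Signals are measurable and locally bounded, with $\norm{w}_\infty=\sup_t|w(t)|$ and $\norm{w}_T^2=\int_0^T|w(t)|^2dt$. States are locally absolutely continuous, and differential equations in $t$ hold almost everywhere. A star marks a reference signal, and $\Delta w=w-w^*$, etc.

\section{Preliminaries}\label{sec:prelim}
\subsection{Plants with measured scheduling}
We study generalized plants
\begin{equation}\label{eq:P}
P:\left\{\begin{aligned}
\dot x&=Ax+\varphi(y,u)+Bw;\\
z&=h(x,u,w);\\
y&=Cx+Dw;
\end{aligned}\right.
\end{equation}
with state $x(t)\in\R^n$, control input $u$, generalized disturbance $w$, performance output $z$ and measured output $y$. No rank conditions are imposed. We abbreviate
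\[
\sigma=\col(y,u),\qquad v=\col(x,u,w),
\]
and call $v$ a \emph{trajectory} if it satisfies \eqref{eq:P}. The next lemma shows that \eqref{eq:P} is the form a plant takes when its scheduling coordinates are measured.

\begin{lem}[Measured scheduling]\label{lem:form}
Consider $\dot x=f(x,u)+Bw$ and $y_0=C_0x+D_0w$, with $f$ continuously differentiable everywhere. If $f'(x,u)$ depends only on $(Sx,u)$ for a matrix $S$, then these equations can be written as in \eqref{eq:P} with $y=\col(y_0,Sx)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:form}.
\end{proof}

In \cite{Koelewijn2021}, the Jacobian is a function of a scheduling variable $\psi(x)$, and the realized controller evaluates $\psi$ between $x^*$ and $x$. Let $Sx$ collect the coordinates on which $\psi$ depends. Then $y=\col(y_0,Sx)$ consists of the plant signals used by that controller. The choice $S=I$ is always possible. For the Duffing oscillator and the unbalanced disk in \cite{Koelewijn2021}, $Sx$ is the position.

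\subsection{Differential stability and performance}
Along a trajectory $v$, the differential form of \eqref{eq:P} is
\begin{equation}\label{eq:dP}
\delta P:\left\{\begin{aligned}
\delta\dot x&=A\,\delta x+\varphi'(\sigma)\,\delta\sigma+B\,\delta w;\\
\delta z&=h'(v)\,\delta v;\\
\delta y&=C\,\delta x+D\,\delta w;
\end{aligned}\right.
\end{equation}
where $\delta\sigma=\col(\delta y,\delta u)$ and $\delta v=\col(\delta x,\delta u,\delta w)$. A \emph{differential controller} of order $n_\rk\ge0$ is a system
\begin{equation}\label{eq:dK}
\delta K:\left\{\begin{aligned}
\delta\dot x_\rk&=A_\rk(\sigma)\,\delta x_\rk+B_\rk(\sigma)\,\delta y;\\
\delta u&=C_\rk(\sigma)\,\delta x_\rk+D_\rk(\sigma)\,\delta y.
\end{aligned}\right.
\end{equation}
No integrability condition is imposed on \eqref{eq:dK}. The following assumption is in force throughout.

\begin{asum}[Regularity]\label{as:reg}
The functions $\varphi$ and $h$ are continuously differentiable, and $\varphi'$, $h'$, $A_\rk$, $B_\rk$, $C_\rk$, $D_\rk$ are bounded and globally Lipschitz.
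\end{asum}

With $\chi=\col(\delta x,\delta x_\rk)$, the interconnection of \eqref{eq:dP} and \eqref{eq:dK} reads
\begin{equation}\label{eq:dCL}
\dot\chi=\mc A(\sigma)\chi+\mc B(\sigma)\delta w,\quad
\delta z=\mc C(v)\chi+\mc D(v)\delta w,
\end{equation}
with bounded coefficient matrices. The \emph{design region} $\Omega$ is an open set of values of $v$ that contains at least one trajectory defined on $\R_+$. It need not be convex. We call the design \emph{global} if $\Omega$ is the whole space.

\begin{defn}[Differential level]\label{def:diff}
$\delta K$ has \emph{differential level} $\gamma$ on $\Omega$ if there are $m\ge1$ and $\alpha>0$ such that, for every $T>0$ and every trajectory $v:[0,T]\to\Omega$, the transition matrix $\Phi$ and the solutions of \eqref{eq:dCL} satisfy
\begin{subequations}
\begin{align}
|\Phi(t,s)|&\le m e^{-\alpha(t-s)},\quad 0\le s\le t\le T,\label{eq:dstab}\\
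\norm{\delta z}_T&\le\gamma\norm{\delta w}_T+m|\chi(0)|.\label{eq:dgain}
\end{align}
\end{subequations}
\end{defn}

The definition does not involve a storage function, but it is usually verified with one.

\begin{lem}[State-dependent storage]\label{lem:storage}
Let $V(x,\chi)$ be continuously differentiable, with $m_1|\chi|^2\le V\le m_2|\chi|^2$ and
\begin{equation}\label{eq:storage}
\dot V\le\gamma^2|\delta w|^2-|\delta z|^2-m_3|\chi|^2
\end{equation}
along \eqref{eq:P} and \eqref{eq:dCL} whenever $v\in\Omega$, where $m_1,m_2,m_3>0$. Then $\delta K$ has differential level $\gamma$ on $\Omega$.
\end{lem}
\begin{proof}
For $\delta w=0$ we have $\dot V\le-(m_3/m_2)V$, which gives \eqref{eq:dstab}. Integration of \eqref{eq:storage} gives $\norm{\delta z}_T^2\le\gamma^2\norm{\delta w}_T^2+m_2|\chi(0)|^2$, hence \eqref{eq:dgain}.
\end{proof}

The storage functions in \cite{Koelewijn2021} are $\chi^\top M\chi$. Lemma~\ref{lem:storage} also admits $\chi^\top M(x)\chi$, with $M$ depending on measured and unmeasured states, as well as nonquadratic functions. In particular, it covers strictly feasible rate-bounded LPV designs \cite{Wu1996,Apkarian1998}, provided that the parameter and rate bounds hold on $\Omega$ and the resulting controller matrices are functions of $\sigma$ satisfying Assumption~\ref{as:reg}.

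\section{Problem statement}\label{sec:problem}
A \emph{reference} is a trajectory $v^*$ on $\R_+$. A \emph{tracking controller} is a system
\begin{equation}\label{eq:K}
K:\quad \dot x_\mathrm{c}=F(\xc,y,\sigma^*),\qquad u=H(\xc,y,\sigma^*),
\end{equation}
whose state lies in a Banach space and where $F$ and $H$ are Lipschitz on bounded sets. Its \emph{order} is the dimension of that space. It receives only the present values of $y$, $y^*$ and $u^*$. We measure the initial error, the size of the perturbation and the margin of the reference by
\begin{gather*}
\iota=|\Delta x(0)|+|\xc(0)|,\qquad \rho=\iota+\norm{\Delta w}_\infty,\\
d_\Omega(v^*)=\inf_{t\ge0}\operatorname{dist}\big(v^*(t),\Omega^{\mathsf c}\big).
\end{gather*}
For a global design, $d_\Omega(v^*)=\infty$.

\begin{defn}[Universal level]\label{def:univ}
$K$ has \emph{universal level} $\gamma$ on $\Omega$ with \emph{radius} $R\in(0,\infty]$ if there are $\kappa,\beta>0$ with the following property. For all references, initial states and disturbances such that
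\begin{equation}\label{eq:adm}
\rho\le R\qquad\text{and}\qquad\kappa\rho<d_\Omega(v^*),
\end{equation}
the closed-loop solution exists on $\R_+$ and, for all $t,T\ge0$,
\begin{subequations}\label{eq:univ}
\begin{align}
|\Delta v(t)|+|\xc(t)|&\le\kappa\big(e^{-\beta t}\iota+\norm{\Delta w}_\infty\big),\label{eq:ustab}\\
\norm{\Delta z}_T&\le\gamma\norm{\Delta w}_T+\kappa\iota.\label{eq:ugain}
\end{align}
\end{subequations}
\end{defn}

Estimate \eqref{eq:ustab} gives exponential tracking and internal stability. Together with \eqref{eq:adm}, it also shows that $v$ remains in $\Omega$. For a global design and $R=\infty$, causality extends \eqref{eq:ugain} to all locally bounded disturbances.

\begin{prob}\label{prob}
Given $\delta K$ with differential level $\gamma$ on $\Omega$, construct a tracking controller with universal level $\gamma$ on $\Omega$.
\end{prob}

The natural candidate is the \emph{straight-line controller}
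\begin{equation}\label{eq:Ks}
\Ks:\left\{\begin{aligned}
\dot x_\mathrm{c}&=\hat A_\rk\xc+\hat B_\rk\Delta y;\\
u&=u^*+\hat C_\rk\xc+\hat D_\rk\Delta y;
\end{aligned}\right.
\end{equation}
where $\hat A_\rk=\int_0^1A_\rk(y^*+\lambda\Delta y,u^*)\,d\lambda$, and likewise for the other matrices. If $\delta K$ is scheduled on $Sx$, this is the realization in \cite[Thm.~7]{Koelewijn2021}. Section~\ref{sec:exA} shows that $\Ks$ can create false equilibria when the storage function is state dependent.

\begin{rem}
For bounded $\Omega$, Assumption~\ref{as:reg} is only a smoothness requirement. If its six functions are locally Lipschitz, multiply $\varphi$, $h$ and the controller matrices by smooth, compactly supported cut-offs that equal one on a neighborhood of the values taken on $\bar\Omega$. The trajectories in Definition~\ref{def:univ} stay in $\Omega$, so they are also trajectories of the unmodified plant.
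\end{rem}

\section{Realization for General Storage Functions}\label{sec:main}
\subsection{Main concept}
We connect the reference to the actual response by a family of plant trajectories, indexed by $\lambda\in[0,1]$ and driven by $w^*+\lambda\Delta w$. The controller knows neither $\Delta w$ nor the states of this family. It can nevertheless compute their measured outputs, in three steps:
\begin{enumerate}
\item \emph{Innovation} step: form a residual $r$ that depends linearly on $\Delta w$ and the initial error, and not on $u$.
\item \emph{Interpolation} step: drive the $\lambda$-th copy of an observer by $\lambda r$.
\item \emph{Integration} step: obtain the inputs of the copies by integrating $\delta K$ over $\lambda$, starting from $u^*$, and apply the input at $\lambda=1$ to the plant.
\end{enumerate}
The copy at $\lambda=1$ is also the observer that produces $r$. This keeps the family attached to the plant.

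\subsection{Controller realization}
Fix a matrix $L$. The controller state is a pair $\xc=(a,k)$ of continuous functions $a:[0,1]\to\R^n$ and $k:[0,1]\to\R^{n_\rk}$, with norm $|\xc|=2\max_\lambda|a(\lambda)|+\max_\lambda|k(\lambda)|$. Dependence on time is suppressed. Given $(\xc,y,\sigma^*)$, define $r$ and $\bar\sigma=\col(\bar y,\bar u)$ by
\begin{subequations}\label{eq:alg}
\begin{align}
r&=\Delta y-C\int_0^1a(\mu)\,d\mu,\label{eq:r}\\
\bar y(\lambda)&=y^*+C\int_0^\lambda a(\mu)\,d\mu+\lambda r,\label{eq:ybar}\\
\partial_\lambda\bar u&=C_\rk(\bar\sigma)k+D_\rk(\bar\sigma)\partial_\lambda\bar y,\quad\bar u(0)=u^*.\label{eq:ubar}
\end{align}
\end{subequations}
Here \eqref{eq:ubar} is an initial value problem in $\lambda$. It is a quadrature if $\delta K$ is not scheduled on $u$. The controller is
\begin{equation}\label{eq:Kinf}
K_\infty:\left\{\begin{aligned}
\dot a&=Aa+\varphi'(\bar\sigma)\,\partial_\lambda\bar\sigma+Lr;\\
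\dot k&=A_\rk(\bar\sigma)k+B_\rk(\bar\sigma)\,\partial_\lambda\bar y;\\
u&=\bar u(1).
\end{aligned}\right.
\end{equation}
For the analysis only, introduce
\begin{equation}\label{eq:family}
\begin{gathered}
e=\Delta x-\int_0^1a(\mu)\,d\mu,\qquad\bar w(\lambda)=w^*+\lambda\Delta w,\\
\bar x(\lambda)=x^*+\int_0^\lambda a(\mu)\,d\mu+\lambda e,
\end{gathered}
\end{equation}
and $\bar v=\col(\bar x,\bar u,\bar w)$.

\begin{thm}[Exact realization]\label{thm:real}
Under Assumption~\ref{as:reg}, $K_\infty$ is a tracking controller. Its closed loop with \eqref{eq:P} has a unique solution on $\R_+$ for every reference, initial state and disturbance. Moreover:
\begin{enumerate}
\item[(a)] The signals $e$ and $r$ satisfy
\begin{equation}\label{eq:e}
\dot e=(A-LC)e+(B-LD)\Delta w,\quad r=Ce+D\Delta w.
\end{equation}
\item[(b)] For each $\lambda$, $\bar v(\lambda)$ is a trajectory of $P$ with measured output $\bar y(\lambda)$. It equals $v^*$ at $\lambda=0$ and $v$ at $\lambda=1$.
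\item[(c)] For each $\lambda$, $\chi_\lambda=\col(a(\lambda)+e,k(\lambda))$ solves \eqref{eq:dCL} along $\bar v(\lambda)$ with $\delta w=\Delta w$, and $|\chi_\lambda(0)|\le\iota$. The associated signals satisfy $\delta v_\lambda=\partial_\lambda\bar v$ and
\begin{equation}\label{eq:mean}
\Delta v=\int_0^1\delta v_\lambda\,d\lambda,\qquad\Delta z=\int_0^1\delta z_\lambda\,d\lambda.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

By \eqref{eq:mean}, the NL tracking error is an average of responses of the differential closed loop, all to the same input $\Delta w$ and each along a true plant trajectory.

\subsection{Closed-loop stability and performance}
We can now state the main result, which solves Problem~\ref{prob}.

\begin{thm}[Closed-loop universal \ltwo-gain]\label{thm:main}
Let \eqref{eq:P} and \eqref{eq:dK} satisfy Assumption~\ref{as:reg}, and let $\delta K$ have differential level $\gamma$ on $\Omega$. Then $(A,C)$ is detectable. For every $L$ such that $A-LC$ is Hurwitz, $K_\infty$ has universal level $\gamma$ on $\Omega$ with radius $R=\infty$.
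\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The level $\gamma$ does not depend on $L$, so the observer need not be fast. The same controller inherits other specifications met by $\delta K$.

\begin{cor}[Convex specifications]\label{cor:convex}
In the setting of Theorem~\ref{thm:main}, fix $T>0$. Let $J(\delta w,\cdot)$ be convex and lower semicontinuous on $\mc L_2[0,T]$ for each $\delta w$, and let $g$ be nondecreasing. If $J(\delta w,\delta z)\le g(|\chi(0)|)$ for all solutions of \eqref{eq:dCL} along trajectories in $\Omega$, then $J(\Delta w,\Delta z)\le g(\iota)$ whenever \eqref{eq:adm} holds.
\end{cor}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This covers passivity, quadratic supply functions with a negative semidefinite output term, and energy-to-peak and peak-to-peak bounds.

\begin{rem}
On a bounded region, \cite[Thm.~8]{Koelewijn2021} assumes that the region is invariant. We use the margin condition in \eqref{eq:adm} instead and deduce that the response stays in $\Omega$. We do not claim that invariance implies our condition, which must also keep the intermediate trajectories in $\Omega$. For a global design the margin condition is void.
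\end{rem}

\subsection{Realizations of finite order}
The state of $K_\infty$ is a function of $\lambda$. To obtain finite order, we divide the perturbation into $N$ equal parts. This can be done for any finite-order tracking controller $K$ as in \eqref{eq:K}, of order $n_\mathrm{c}$. Its \emph{$N$-fold chain} $K^{[N]}$ has states $a_i\in\R^n$ and $k_i\in\R^{n_\mathrm{c}}$, $i=1,\dots,N$, with norm $2\max_i|a_i|+\max_i|k_i|$. With $\sigma_0=\sigma^*$ and $\sigma_i=\col(y_i,u_i)$, it is given by
\begin{equation}\label{eq:chain}
K^{[N]}:\left\{\begin{aligned}
r&=\Delta y-\tfrac1N C\textstyle\sum_{j=1}^Na_j;\\
y_i&=y_{i-1}+(Ca_i+r)/N;\\
u_i&=H(k_i/N,y_i,\sigma_{i-1});\\
\dot k_i&=NF(k_i/N,y_i,\sigma_{i-1});\\
\dot a_i&=Aa_i+N\big(\varphi(\sigma_i)-\varphi(\sigma_{i-1})\big)+Lr;\\
u&=u_N.
\end{aligned}\right.
\end{equation}
The equations are evaluated in increasing order of $i$ and contain no algebraic loop.

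\begin{thm}[Enlarging the radius]\label{thm:chain}
Let $A-LC$ be Hurwitz. If a finite-order tracking controller $K$ for \eqref{eq:P} has universal level $\gamma$ on $\Omega$ with radius $R$, then $K^{[N]}$ has universal level $\gamma$ on $\Omega$ with radius $NR$. Its constants $\kappa,\beta$ depend only on those of $K$ and on $A,B,C,D,L$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

The straight-line controller works for small perturbations whatever the storage function is. Chaining it gives the following result.

\begin{thm}[Finite-order realization]\label{thm:finite}
Under the hypotheses of Theorem~\ref{thm:main}, with $A-LC$ Hurwitz, there are $R_0,c>0$ such that the following holds. For every $R\in(0,\infty)$ and every integer $N\ge R/R_0$, the controller $\Ks^{[N]}$, of order $N(n+n_\rk)$, has universal level
\[
\gamma+cR/N
\]
on $\Omega$ with radius $R$. The constants $\kappa,\beta$ do not depend on $R$ or $N$.
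\end{thm}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Any fixed level above $\gamma$ is thus reached with an order that grows at most linearly in $R$. For $N=1$ we have $y_1=y$, the state $a_1$ does not affect $u$, and the control law is that of \cite{Koelewijn2021}.

\subsection{Necessity of the differential condition}
We finally ask whether designing through the differential form is conservative. Call a finite-order tracking controller \emph{uniformly linearizable} if there are bounded, globally Lipschitz matrix functions $A_\rk,\dots,D_\rk$ such that
\begin{equation}\label{eq:ul}
\begin{bmatrix}F\\H-u^*\end{bmatrix}
=\begin{bmatrix}A_\rk(\sigma^*)&B_\rk(\sigma^*)\\C_\rk(\sigma^*)&D_\rk(\sigma^*)\end{bmatrix}
\begin{bmatrix}\xc\\\Delta y\end{bmatrix}+O(s^2)
\end{equation}
as $s=|\xc|+|\Delta y|\to0$, uniformly in $\sigma^*$.

\begin{thm}[Optimality]\label{thm:converse}
Let the design be global. Let $\gamma_\delta$ be the infimum of the differential levels over all differential controllers, of any order, that satisfy Assumption~\ref{as:reg}. Let $\gamma(R)$ be the infimum of the universal levels with radius $R$ over all uniformly linearizable finite-order tracking controllers. Then, with $\inf\emptyset=\infty$,
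\[
\gamma(R)=\gamma_\delta\qquad\text{for every }R\in(0,\infty).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{Examples}\label{sec:examples}
All designs in this section are global and satisfy Assumption~\ref{as:reg}. The first two examples show why a new realization is needed and what it gains. The last subsection explains why the gain is measured relative to the reference.

\subsection{A false equilibrium of the straight-line controller}\label{sec:exA}
Consider
\[
\dot x_1=-x_1+\sin x_2,\quad\dot x_2=u+w,\quad y=x,\quad z=x_2,
\]
with the static differential controller $\delta u=g(x)\,\delta x_2$, where
\[
g(x)=-1+\tfrac\pi2\operatorname{sech}^2(x_1)(\sin x_2-x_1).
\]
Put $E=\exp(\frac\pi2\tanh x_1)$ and $q=\delta x_2/E$. Since $\dot E/E=g+1$ along every trajectory,
\[
\dot q=-q+\delta w/E,\qquad\delta\dot x_1=-\delta x_1+E\cos(x_2)\,q.
\]
As $e^{-\pi/2}\le E\le e^{\pi/2}$ and $\delta z=Eq$, the controller has differential level $e^\pi$.

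For the zero reference, \eqref{eq:Ks} gives $u=x_2\int_0^1g(\lambda x)\,d\lambda$. At $x=\col(0,\pi)$ the integral equals $-1+\frac\pi2\int_0^1\sin(\lambda\pi)\,d\lambda=0$. This point is therefore a closed-loop equilibrium for $w=0$, with $z=\pi$. Hence the constant-storage assumption cannot simply be deleted from \cite[Thm.~8]{Koelewijn2021}. By Theorem~\ref{thm:main}, $K_\infty$ built from the same $\delta K$ gives global exponential tracking with level $e^\pi$.

\subsection{A plant without constant storage function}\label{sec:exB}
Let $b:\R\to[0,1]$ be smooth, with $b(s)=0$ for $s\le1$ and $b(s)=1$ for $s\ge2$. Consider
\begin{equation}\label{eq:exB}
\begin{aligned}
\dot x_1&=-x_1+w_1;\qquad\dot x_2=-x_2+3\sin x_1;\\
\dot x_3&=-x_3+b(x_2)\sin(2x_3+x_4)\\
&\qquad\quad+b(-x_2)\sin(2x_3-x_4);\\
\dot x_4&=x_5;\qquad\dot x_5=u+w_2;
\end{aligned}
\end{equation}
with $y=\col(x_1,\dots,x_4)$ and $z=\col(x_3,u)$. This plant has the structure required in \cite{Koelewijn2021}. The velocity $x_5$ is not measured, and the sign with which $x_4$ acts on $x_3$ depends on the operating point.

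\begin{prop}[Strict improvement]\label{prop:gap}
For \eqref{eq:exB}, no differential controller admits a storage function $\chi^\top M\chi$ with constant $M\succ0$ for any finite \ltwo-gain, on any region containing the two equilibria
\[
x=\pm\col(\tfrac\pi2,3,0,0,0),\quad u=0,\quad w=\pm\col(\tfrac\pi2,0).
\]
However, there is a first-order differential controller with a finite differential level on the whole space.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The method of \cite{Koelewijn2021} is thus infeasible on these regions, whereas Theorems~\ref{thm:main} and~\ref{thm:finite} give output-feedback controllers with finite gain.

\subsection{Arbitrary pairs of closed-loop trajectories}\label{sec:exC}
Fix the reference and take zero initial states. Let $\Gamma$ be the infimum of the constants for which $\norm{z-\tilde z}_T\le\Gamma\norm{w-\tilde w}_T$ holds for all $T$ and all pairs of disturbances. This is the incremental gain of the closed loop.

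Even with constant storage, the differential level does not bound $\Gamma$ for the controller of \cite{Koelewijn2021}. Take
\begin{equation}\label{eq:filter}
\dot x=-x+w,\qquad y=x,\qquad x(t)\in\R^2,
\end{equation}
with scalar $u$, $z=u$ and $\delta u=\cos(x_2)\,\delta x_1$. The function $V=|\delta x|^2$ satisfies $\dot V\le|\delta w|^2-|\delta z|^2$, and the controller has differential level one. For the zero reference, \eqref{eq:Ks} gives $u=x_1\sin(x_2)/x_2$. Under the constant disturbances $\col(p,\pi)$ and $\col(p,\pi/2)$, with $p>0$, the output tends to $0$ and $2p/\pi$, respectively. Hence $\Gamma\ge4p/\pi^2$, which exceeds one for $p=3$. The trajectories involved stay in a ball that is invariant under disturbances with values in the same ball.

For general plants \eqref{eq:P}, no other controller removes this gap.

\begin{prop}[No incremental counterpart]\label{prop:incr}
For every integer $\ell\ge1$ there is an output $z=h(x,u)$ for \eqref{eq:filter}, nonlinear in $u$ and satisfying Assumption~\ref{as:reg}, such that a static differential controller has differential level $\sqrt{1+\ell/4}$, while every controller has $\Gamma\ge\ell/2$.
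\end{prop}
\begin{proof}
See Appendix~\ref{app:incr}.
\end{proof}

Consequently, Theorem~\ref{thm:main} cannot be extended to arbitrary pairs of trajectories, even at the cost of a fixed factor in the gain.

\section{Conclusion}\label{sec:concl}
For plants with additive disturbances, measured scheduling coordinates and bounded Lipschitz differential data, a differential output-feedback controller can be realized without loss of universal gain, regardless of the storage function used to design it. Regional designs require a margin around the reference. The exact realization contains a continuum of observer copies, and finite chains approach its gain on bounded sets of perturbations. For global designs, the resulting optimum cannot be improved by any uniformly linearizable finite-order controller. We have not obtained a finite-order realization with infinite radius, nor shown that the order of the chain is minimal. Plants whose state nonlinearity depends on unmeasured coordinates are also outside the present results.

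\appendices
\section{Proof of Lemma~\ref{lem:form}}\label{app:form}
For $\zeta\in\ker S$, the map $(x,u)\mapsto f(x+\zeta,u)-f(x,u)$ has zero Jacobian, so it equals a constant $\Lambda(\zeta)$. The map $\Lambda$ is continuous and additive, hence linear. Let $S^\dagger$ be the pseudo-inverse of $S$. Since $x-S^\dagger Sx\in\ker S$,
\[
f(x,u)=\Lambda(x-S^\dagger Sx)+f(S^\dagger Sx,u).
\]
The first term defines $Ax$. The second is a function of $(y,u)$ and defines $\varphi$.

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}
\emph{Well-posedness.} Put $s=|\xc|+|\Delta y|$. We have $\partial_\lambda\bar y=Ca+r$, which is bounded by a constant times $s$. By Assumption~\ref{as:reg}, the right-hand side of \eqref{eq:ubar} is continuous in $\lambda$, and both its norm and its Lipschitz constant in $\bar u$ are bounded by a constant times $s$. So \eqref{eq:ubar} has a unique solution on $[0,1]$. By Gr\"onwall's inequality, $\bar\sigma$ and $\partial_\lambda\bar\sigma$ depend on $(\xc,y,\sigma^*)$ in a Lipschitz manner on bounded sets, in the maximum norm. Hence \eqref{eq:Kinf} has the form \eqref{eq:K}, and $|F|+|H-u^*|$ is bounded by a constant times $s$.

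Since $\varphi$ is globally Lipschitz, the closed-loop vector field is measurable in time, Lipschitz on bounded sets and of linear growth in $(x,\xc)$, uniformly on compact time intervals. Picard iteration and Gr\"onwall's inequality give a unique solution on $\R_+$. Evaluation and integration in $\lambda$ are bounded linear maps on the state space, so they commute with the time derivative.

\emph{(a)} By \eqref{eq:r}, \eqref{eq:ybar} and \eqref{eq:Kinf}, $\bar\sigma(0)=\sigma^*$ and $\bar\sigma(1)=\sigma$. Let $\xi(\lambda)=\int_0^\lambda a(\mu)\,d\mu$. Integration of the first equation of \eqref{eq:Kinf} over $[0,\lambda]$ gives
\begin{equation}\label{eq:xi}
\dot\xi(\lambda)=A\xi(\lambda)+\varphi(\bar\sigma(\lambda))-\varphi(\sigma^*)+\lambda Lr.
\end{equation}
Subtracting the case $\lambda=1$ from $\Delta\dot x=A\Delta x+\varphi(\sigma)-\varphi(\sigma^*)+B\Delta w$, we obtain
\begin{equation}\label{eq:e2}
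\dot e=Ae+B\Delta w-Lr.
\end{equation}
Also, $r=C\Delta x+D\Delta w-C\xi(1)=Ce+D\Delta w$. This proves \eqref{eq:e}.

\emph{(b)} By (a),
\[
C\bar x+D\bar w=y^*+C\xi(\lambda)+\lambda(Ce+D\Delta w)=\bar y.
\]
Add the state equation of $x^*$, equation \eqref{eq:xi}, and $\lambda$ times \eqref{eq:e2}. The terms $\lambda Lr$ and $\varphi(\sigma^*)$ cancel, leaving
\[
\dot{\bar x}=A\bar x+\varphi(\bar y,\bar u)+B\bar w.
\]
The values at $\lambda=0$ and $\lambda=1$ follow from \eqref{eq:family}.

\emph{(c)} We have $\partial_\lambda\bar x=a+e$, $\partial_\lambda\bar w=\Delta w$ and $\partial_\lambda\bar y=C(a+e)+D\Delta w$. Adding \eqref{eq:e2} to the first equation of \eqref{eq:Kinf} gives
\[
\dot a+\dot e=A(a+e)+\varphi'(\bar\sigma)\,\partial_\lambda\bar\sigma+B\Delta w.
\]
So $\partial_\lambda\bar v$ satisfies \eqref{eq:dP} along $\bar v$. Equation \eqref{eq:ubar} and the second equation of \eqref{eq:Kinf} are \eqref{eq:dK} with $\delta x_\rk=k$. At $t=0$,
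\[
|\chi_\lambda|\le|\Delta x|+2\max|a|+\max|k|=\iota.
\]
Finally, $\delta z_\lambda=h'(\bar v)\partial_\lambda\bar v=\partial_\lambda h(\bar v)$. As $\bar v$ is continuously differentiable in $\lambda$, (b) gives \eqref{eq:mean}.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}}\label{app:main}
\emph{Detectability.} Let $\zeta$ belong to the unobservable subspace of $(A,C)$. Then $\delta x=e^{At}\zeta$, $\delta x_\rk=0$, $\delta w=0$ solves \eqref{eq:dCL} along every trajectory, because $\delta y=0$ and $\delta u=0$. Applying \eqref{eq:dstab} along a trajectory that stays in $\Omega$ on $\R_+$ gives $e^{At}\zeta\to0$.

\emph{The family stays in $\Omega$.} By \eqref{eq:dstab}, variation of constants and boundedness of the coefficients, there is $\kappa_0$ such that
\begin{equation}\label{eq:peak}
|\chi(t)|+|\delta v(t)|\le\kappa_0\big(e^{-\alpha t}|\chi(0)|+\norm{\delta w}_\infty\big)
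\end{equation}
along every trajectory in $\Omega$. Suppose that $\kappa_0\rho<d_\Omega(v^*)$ and fix $T$. Let $\lambda_0$ be the supremum of all $\lambda\in[0,1]$ such that $\bar v(\mu)$ takes values in $\Omega$ on $[0,T]$ for every $\mu\le\lambda$. This set contains $0$. For $\mu<\lambda_0$, Theorem~\ref{thm:real}(c) and \eqref{eq:peak} give $|\delta v_\mu|\le\kappa_0\rho$ on $[0,T]$. Hence, on $[0,T]$,
\[
|\bar v(\lambda)-v^*|\le\kappa_0\rho<d_\Omega(v^*)\qquad\text{for }\lambda\le\lambda_0.
\]
The closed-loop solution is bounded on $[0,T]$, so $\partial_\lambda\bar v$ is bounded on $[0,T]\times[0,1]$. Therefore $\bar v(\lambda)$ also takes values in $\Omega$ on $[0,T]$ for all $\lambda\in[0,1]$ close to $\lambda_0$. It follows that $\lambda_0=1$ and that the whole family lies in $\Omega$.

\emph{Gain.} We may now apply \eqref{eq:dgain} for every $\lambda$. By \eqref{eq:mean} and Minkowski's inequality,
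\[
\norm{\Delta z}_T\le\int_0^1\norm{\delta z_\lambda}_T\,d\lambda\le\gamma\norm{\Delta w}_T+m\iota.
\]

\emph{Stability.} By \eqref{eq:mean} and \eqref{eq:peak}, both $|\Delta v(t)|$ and $\max_\lambda|\chi_\lambda(t)|$ are at most $\kappa_0(e^{-\alpha t}\iota+\norm{\Delta w}_\infty)$. Since $A-LC$ is Hurwitz and $|e(0)|\le\iota$, \eqref{eq:e} gives a bound of the same form for $|e(t)|$. As $|\xc|\le3\max_\lambda|\chi_\lambda|+2|e|$, we obtain \eqref{eq:univ} for some $\beta>0$ and $\kappa\ge\max\{\kappa_0,m\}$. This proves the theorem.

For the corollary, the set $\{\zeta\in\mc L_2[0,T]:J(\Delta w,\zeta)\le g(\iota)\}$ is closed and convex, and it contains every $\delta z_\lambda$. The map $\lambda\mapsto\delta z_\lambda$ is continuous into $\mc L_2[0,T]$ by dominated convergence. So the set contains its integral, which is $\Delta z$.

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
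Let $\kappa,\beta$ be the constants of $K$, and suppose that $\rho\le NR$ and $\kappa\rho<d_\Omega(v^*)$. On the maximal interval of existence of the closed loop with \eqref{eq:chain}, define
\begin{gather*}
\xi_i=\frac1N\sum_{j=1}^ia_j,\qquad e=\Delta x-\xi_N,\\
x_i=x^*+\xi_i+\frac iNe,\qquad w_i=w^*+\frac iN\Delta w,
\end{gather*}
and $v_i=\col(x_i,u_i,w_i)$. Summation in \eqref{eq:chain} gives $y_i=y^*+C\xi_i+\frac iNr$, so that $\sigma_N=\sigma$, and
\[
\dot\xi_i=A\xi_i+\varphi(\sigma_i)-\varphi(\sigma^*)+\tfrac iNLr.
\]
These are \eqref{eq:ybar} and \eqref{eq:xi} at $\lambda=i/N$. The calculations in parts (a) and (b) of Appendix~\ref{app:real} therefore show that $e$ satisfies \eqref{eq:e} and that $v_i$ is a trajectory with measured output $y_i$. Moreover, $v_0=v^*$ and $v_N=v$.

By the third and fourth equations of \eqref{eq:chain}, $(x_i,k_i/N)$ solves the closed loop of $P$ and $K$ with reference $v_{i-1}$ and disturbance $w_i$. We call this loop link $i$. Since $x_i-x_{i-1}=(a_i+e)/N$ and $w_i-w_{i-1}=\Delta w/N$, its initial error is at most $\iota/N$ and its perturbation has size at most $\rho/N\le R$.

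We claim that each link has a solution on $\R_+$ and that, with $z_i=h(v_i)$,
\begin{equation}\label{eq:link}
\begin{aligned}
|v_i-v_{i-1}|+\frac{|k_i|}N&\le\frac\kappa N\big(e^{-\beta t}\iota+\norm{\Delta w}_\infty\big),\\
\norm{z_i-z_{i-1}}_T&\le\frac1N\big(\gamma\norm{\Delta w}_T+\kappa\iota\big).
\end{aligned}
\end{equation}
If this holds for the links before $i$, then $v_{i-1}$ is a reference and
\[
d_\Omega(v_{i-1})\ge d_\Omega(v^*)-\frac{i-1}N\kappa\rho>\frac{\kappa\rho}N.
\]
So Definition~\ref{def:univ} applies to link $i$, and the claim follows by induction.

By uniqueness, these solutions agree with the signals above on the maximal interval. Thus $x=x_N$, $k_i$ and $a_i=N(x_i-x_{i-1})-e$ are bounded on its bounded subintervals, and the interval is $\R_+$. Summing \eqref{eq:link} over $i$ gives \eqref{eq:ugain} and the bound on $\Delta v$ in \eqref{eq:ustab}. The first line of \eqref{eq:link} also bounds $|a_i+e|$ and $|k_i|$ independently of $N$. Together with \eqref{eq:e} and $|e(0)|\le\iota$, this gives the bound on the controller state, after increasing $\kappa$ and decreasing $\beta$ independently of $N$.

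\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
We show that there are $R_0,c>0$ such that $\Ks$ has universal level $\gamma+cR$ with radius $R$ for all $R\in(0,R_0]$, with constants $\kappa,\beta$ independent of $R$. The theorem then follows by using this with radius $R/N$ in Theorem~\ref{thm:chain}. The constants $c_j$ below do not depend on $R$, $T$ or the reference.

The closed loop with \eqref{eq:Ks} has linear growth, so its solutions exist on $\R_+$. Let $v^*$ lie in $\Omega$ and let $\rho\le R$. Put $X=\col(\Delta x,\xc)$ and $\nu=|X|+|\Delta w|$. Then $|\Delta v|+|\Delta\sigma|\le c_1\nu$. Each matrix in \eqref{eq:Ks} differs from the corresponding matrix of \eqref{eq:dK} at $\sigma^*$ by at most a constant times $|\Delta y|$. As $\varphi'$ and $h'$ are Lipschitz, Taylor's formula yields
\begin{equation}\label{eq:pert}
\begin{aligned}
\dot X&=\mc A(\sigma^*)X+\mc B(\sigma^*)\Delta w+d_1,\\
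\Delta z&=\mc C(v^*)X+\mc D(v^*)\Delta w+d_2,
\end{aligned}
\end{equation}
with $|d_1|,|d_2|\le c_2\nu^2$. Let $\bar b=1+\sup|\mc B|$, $c_3=m+2m\bar b/\alpha$ and $\theta=c_2(c_3+2)R$. Choose $R_0$ such that $\theta\le\min\{1,\alpha/(2m)\}$ for $R\le R_0$.

As long as $|X|\le(c_3+1)R$, which holds strictly at $t=0$, we have $|d_j|\le\theta\nu$. By \eqref{eq:dstab},
\[
|X(t)|\le me^{-\alpha t}\iota+m\!\int_0^t\!e^{-\alpha(t-s)}\big(\theta|X|+\bar b|\Delta w|\big)ds.
\]
Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
|X(t)|\le me^{-\alpha t/2}\iota+m\bar b\!\int_0^t\!e^{-\alpha(t-s)/2}|\Delta w(s)|\,ds.
\end{equation}
The right-hand side is at most $c_3R$. So $|X|$ never reaches $(c_3+1)R$, and \eqref{eq:gron} holds on $\R_+$. This proves \eqref{eq:ustab}. By Young's convolution inequality, it also gives $\norm\nu_T\le c_4(\iota+\norm{\Delta w}_T)$.

Let $(\chi,\delta z)$ solve \eqref{eq:dCL} along $v^*$ with $\chi(0)=X(0)$ and $\delta w=\Delta w$. By \eqref{eq:dstab} and \eqref{eq:pert}, $\norm{X-\chi}_T\le(m/\alpha)\theta\norm\nu_T$. Hence $\norm{\Delta z-\delta z}_T\le cR(\iota+\norm{\Delta w}_T)$ for a constant $c$. With \eqref{eq:dgain},
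\[
\norm{\Delta z}_T\le(\gamma+cR)\norm{\Delta w}_T+(m+cR_0)\iota,
\]
which is \eqref{eq:ugain}.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
\emph{$\gamma(R)\le\gamma_\delta$.} By Theorem~\ref{thm:finite}, it suffices to check that $\Ks^{[N]}$ is uniformly linearizable for each fixed $N$. With $s$ as in \eqref{eq:ul}, boundedness of the controller matrices gives $|\sigma_i-\sigma^*|=O(s)$, uniformly in $\sigma^*$. In \eqref{eq:chain}, replace every averaged matrix by the corresponding matrix of \eqref{eq:dK} at $\sigma^*$, and replace $\varphi(\sigma_i)-\varphi(\sigma_{i-1})$ by $\varphi'(\sigma^*)(\sigma_i-\sigma_{i-1})$. By Assumption~\ref{as:reg}, the total error is $O(s^2)$, uniformly in $\sigma^*$. The resulting maps are linear in $(\xc,\Delta y)$. Their coefficients are polynomials in bounded Lipschitz functions of $\sigma^*$, and hence are bounded and Lipschitz.

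\emph{$\gamma_\delta\le\gamma(R)$.} Let $K$ be uniformly linearizable, with universal level $\gamma$ and radius $R$, and let $\delta K$ be given by the matrices in \eqref{eq:ul}. Take a trajectory $v^*$ on $[0,T]$ and a solution of \eqref{eq:dCL} along it. Extend $u^*$, $w^*$ and $\delta w$ by zero to $\R_+$. Since $\varphi$ is Lipschitz, $v^*$ becomes a reference.

Apply $K$ with $\Delta w=\varepsilon\,\delta w$ and $X(0)=\varepsilon\chi(0)$, where $X=\col(\Delta x,\xc)$. For small $\varepsilon>0$ condition \eqref{eq:adm} holds, and \eqref{eq:ustab} shows that $X$ and $\Delta v$ are $O(\varepsilon)$. By \eqref{eq:ul} and Taylor's formula, \eqref{eq:pert} holds with $d_1,d_2=O(\varepsilon^2)$. Gr\"onwall's inequality gives $X/\varepsilon\to\chi$ and $\Delta z/\varepsilon\to\delta z$, uniformly on $[0,T]$.

Divide \eqref{eq:univ} by $\varepsilon$ and let $\varepsilon\to0$. This gives \eqref{eq:dgain} and, for $\delta w=0$, the bound \eqref{eq:dstab} with $s=0$ and $\alpha=\beta$. The constant $m$ depends only on $\kappa$ and on the norm chosen for $\xc$. Time invariance gives \eqref{eq:dstab} for all $s$. Hence $\delta K$ has differential level $\gamma$.

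\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
At the two equilibria, the third differential state equation is $\delta\dot x_3=\delta x_3\pm\delta x_4$, whatever the controller is. Let $\mc A_\pm$ be the closed-loop matrices there. A storage function $\chi^\top M\chi$ is nonincreasing for $\delta w=0$, so $W=M^{-1}$ satisfies $\mc A_\pm W+W\mc A_\pm^\top\preceq0$. The $(3,3)$ entries give $W_{33}\pm W_{34}\le0$. Hence $W_{33}\le0$, contradicting $W\succ0$.

For the second claim, let $\vartheta$ be smooth with $\vartheta(s)=2$ for $s\ge1$ and $\vartheta(s)=-2$ for $s\le-1$. Put $q=\delta x_4+\vartheta(x_2)\,\delta x_3$ and, for $\omega>0$, define
\[
\delta\dot x_\rk=\omega(q-3\,\delta x_\rk),\qquad\delta u=\omega^2(8\,\delta x_\rk-3q).
\]
This controller has the form \eqref{eq:dK} and satisfies Assumption~\ref{as:reg}. Where $b(x_2)\ne0$ we have $2\delta x_3+\delta x_4=q$, and where $b(-x_2)\ne0$ we have $2\delta x_3-\delta x_4=-q$. Thus
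\[
\delta\dot x_3=-\delta x_3+g_1q+g_2\,\delta x_2
\]
with bounded functions $g_1,g_2$ of $x$. The vector $\eta=\col(q,\delta x_5/\omega,\delta x_\rk)$ satisfies
\[
\dot\eta=\omega G\eta+\begin{bmatrix}d\\\delta w_2/\omega\\0\end{bmatrix},\qquad
G=\begin{bmatrix}0&1&0\\-3&0&8\\1&0&-3\end{bmatrix},
\]
where $d=\vartheta'(x_2)\dot x_2\,\delta x_3+\vartheta(x_2)\,\delta\dot x_3$. On the support of $\vartheta'$ we have $|\dot x_2|\le4$. Therefore $|d|\le c_0(|\delta x_2|+|\delta x_3|+|q|)$ along every trajectory, with $c_0$ independent of $\omega$.

The characteristic polynomial of $G$ is $(s+1)^3$. Let $\Pi\succ0$ solve $G^\top\Pi+\Pi G=-I$. For $\delta w=0$ and sufficiently large $\omega$, Young's inequality gives
\[
\tfrac{d}{dt}\big(\delta x_3^2+\eta^\top\Pi\eta\big)\le-\delta x_3^2-|\eta|^2+c_0'\,\delta x_2^2
\]
for a constant $c_0'$. Also, $\frac d{dt}\delta x_2^2\le-\delta x_2^2+9\,\delta x_1^2$ and $\frac d{dt}\delta x_1^2=-2\,\delta x_1^2$. Set
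\[
V=5(c_0'+1)\,\delta x_1^2+(c_0'+1)\,\delta x_2^2+\delta x_3^2+\eta^\top\Pi\eta.
\]
The change of coordinates from $\chi$ to $\col(\delta x_1,\delta x_2,\delta x_3,\eta)$ and its inverse are uniformly bounded. Hence $V=\chi^\top M(x_2)\chi$ with $M$ uniformly positive definite and bounded, and $\dot V\le-2\epsilon|\chi|^2$ for $\delta w=0$ and some $\epsilon>0$. For general $\delta w$, boundedness of $\mc B$ gives $\dot V\le-\epsilon|\chi|^2+c_0''|\delta w|^2$. Since $|\delta z|$ is at most a constant times $|\chi|$, a multiple of $V$ satisfies \eqref{eq:storage} with a finite $\gamma$. Lemma~\ref{lem:storage} completes the proof.

\section{Proof of Proposition~\ref{prop:incr}}\label{app:incr}
Identify complex vectors with their real and imaginary parts. With $\otimes$ the Kronecker product and $\mathrm j^2=-1$, define
\[
\zeta(x)=\begin{bmatrix}\cos(x_1/2)\\e^{\mathrm jx_2}\sin(x_1/2)\end{bmatrix},\qquad
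h(x,u)=\begin{bmatrix}e^{\mathrm ju}\zeta(x)^{\otimes\ell}\\u/\ell\end{bmatrix}.
\]
The first and second derivatives of $h$ are bounded, and $|\zeta|=1$. Put $\tau(x)=\sin^2(x_1/2)$. Direct differentiation gives $\delta\zeta=\mathrm j\tau\,\delta x_2\,\zeta+\zeta_\perp$, where $\zeta_\perp$ is Hermitian-orthogonal to $\zeta$ and $|\zeta_\perp|^2=\frac14(\delta x_1^2+\sin^2(x_1)\,\delta x_2^2)$. In the variation of $\zeta^{\otimes\ell}$, the $\ell$ terms that contain $\zeta_\perp$ are orthogonal to each other and to $\zeta^{\otimes\ell}$. Consequently,
\begin{multline}\label{eq:hopf}
|\delta z|^2=(\delta u+\ell\tau\,\delta x_2)^2+\delta u^2/\ell^2\\
+\tfrac\ell4\big(\delta x_1^2+\sin^2(x_1)\,\delta x_2^2\big).
\end{multline}
The choice $\delta u=-\ell\tau(x)\,\delta x_2$ gives $|\delta z|^2\le(1+\ell/4)|\delta x|^2$. The system \eqref{eq:filter} is exponentially stable with \ltwo-gain one from $w$ to $x$. This proves the first claim.

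Now take any controller with $\Gamma<\infty$ and fix $T>0$. For $p\in\R^2$, apply $w(t)=(1+t)p$ on $[0,1]$ and $w(t)=p$ afterwards. Then $x=p$ on $I=[1,T+1]$, and $\norm w_{T+1}^2=(T+\frac73)|p|^2$. Let $U_p$ and $Z_p=h(p,U_p)$ be the resulting signals $u$ and $z$ on $I$, regarded as elements of $\mc L_2(I,dt/T)$. As $w$ is linear in $p$, the map $p\mapsto Z_p$ is Lipschitz with constant $\Gamma_T=\Gamma\sqrt{1+7/(3T)}$. Since $u/\ell$ is a component of $z$, the map $p\mapsto U_p$ is Lipschitz too.

Let $p(s)$ traverse the boundary of $[0,\pi]\times[0,Q]$ at unit speed. A Lipschitz curve in a Hilbert space is the integral of its derivative. By Fubini's theorem, $U_{p(s)}(t)$ therefore has a version that is absolutely continuous in $s$ for almost every $t$. The chain rule and \eqref{eq:hopf} give, for almost all $(s,t)$,
\[
\big|\partial_sU+\ell\tau(p)\,\partial_sp_2\big|\le|\partial_sZ|.
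\]
Let $\mu(p)$ be the mean of $U_p$ over $I$. Averaging over $t$ and using the Cauchy--Schwarz inequality, we get
\[
\big|\partial_s\mu(p(s))+\ell\tau(p)\,\partial_sp_2\big|\le\Gamma_T
\]
for almost every $s$. Integrate around the rectangle. The first term contributes zero. The second contributes $\pm\ell Q$, because $\tau=0$ on $p_1=0$ and $\tau=1$ on $p_1=\pi$. Hence $\ell Q\le\Gamma_T(2Q+2\pi)$. Letting $Q\to\infty$ and $T\to\infty$ gives $\Gamma\ge\ell/2$.

\end{document}
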